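# How Much Must the Attacker Know? The Boundary Between Privacy and Utility, Measured in Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator holds a database of $n$ tuples and publishes a view from which each counting query can be estimated, with constant confidence, to within $\rho\sqrt n$. Rastogi, Suciu and Hong studied when such a view can be private, and the attacker in their impossibility proof already knows nearly the whole database. We ask how many bits of background knowledge an attacker really needs. The answer is $B^*=\log_2(1/p)$, where $p$ is the probability that a standard normal variable exceeds $2\rho$. This is about $2\rho^2/\ln2$, and it depends neither on $n$ nor on the size of the domain.

Below the boundary we give an algorithm that hides the database among decoy databases. An attacker with $B$ bits of knowledge, of any form, can then name a tuple only with probability $O(2^{B-B^*})$, provided his prior on each tuple is small. No algorithm does better by more than a constant factor, as long as $B\le B^*-2\log_2\rho$. Above the boundary, for every $\eta>0$ and every useful algorithm, some attacker with $(1+\eta)B^*$ bits names a tuple with probability bounded away from zero.

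## 1 Introduction

Whether a published view is safe depends on what the attacker knew beforehand. Rastogi, Suciu and Hong [1] measured this knowledge by a number $d$ that bounds the attacker's prior probability for each tuple of which he is not certain. For a domain of size $m$ and tuple-independent priors, they gave a private and useful algorithm when $d=O(n/m)$, and showed that none exists when $d=\Omega(n/\sqrt m)$.

The number $d$ says how well the attacker knows his target. It does not say how much he knows in total. The attacker in the impossibility proof of [1] is certain about every tuple but one, which takes about $n\log_2(m/n)$ bits. A curator may doubt that such a person exists. In this paper we determine how little knowledge is enough.

### 1.1 Background

**Attacks.** If queries are answered with error $o(\sqrt n)$, an attacker with no knowledge can reconstruct almost all of the database [2, 4]. These attacks use random queries. They stop at error $\sqrt n$, because at that scale a random query can be answered without looking at the data. Haitner, Mazor, Silbak and Tsfadia [5] attack estimators that are only rarely accurate, but they also work below $\sqrt n$, and their attacker is given all entries except one. The impossibility results of [1, 3] allow larger errors, and they too compare databases that are nearly equal.

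**Limited attackers.** Dinur and Nissim [2] observed that an interactive server can protect a uniformly random database with error slightly above $\sqrt n$. The server gives the expected answer to each query, unless that is too far off, in which case it gives the true answer. An attacker limited to polynomially many queries never sees the second case. This argument does not apply to a published view, on which the attacker can evaluate every query.

Wu, Xia and He [10] proposed to limit attackers by the Shannon entropy of their priors, and [11] gives numerical methods for the resulting tradeoffs for a given query. In cryptography, a bound on min-entropy leads to *entropic security*, due to Russell and Wang [6] and Dodis and Smith [7]. We use the latter measure. We know of no earlier work that determines the knowledge needed to attack a view that answers all counting queries.

### 1.2 Our Contributions

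We say that an attacker has $B$ bits of knowledge if his prior is at most $2^B$ times the uniform distribution on databases. Any correlations are allowed. We measure privacy by the probability that he can name one tuple of the database after seeing the view. Our main result, Theorem 2.4, locates the boundary at $B^*$ bits.

The positive half uses a simple algorithm: publish a list of $L$ databases, one real and the others random. Suppose that $n=10{,}000$, the allowed error is $200$, and a query selects half of the domain. A user evaluates the query on each database in the list and finds:

| Database in the list | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Answer | 4,961 | 5,043 | 5,620 | 4,988 |

A random database almost never gives an answer outside $5{,}000\pm200$, so she reports $5{,}620$. Had all the answers been inside that range, she would have reported $5{,}000$, and again been within $200$ of the truth. The error of this rule grows only like $\sqrt{n\log L}$.

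For example, an attacker with no knowledge can be held to success probability $\gamma$ with error about $\sqrt{(n/2)\ln(1/\gamma)}$ on a large domain. The insert-remove algorithm of [1], which is designed for a different class of attackers, guarantees error $O(\sqrt{n/\gamma})$.

The negative half is the main technical contribution. It shows that this algorithm is optimal, including the constant in the exponent. The attacker's knowledge is essentially one random query whose answer is unusually large. He reveals this query to the estimator one tuple at a time, and suspects the tuples that move the estimate most.

Several ingredients are borrowed. Our estimator is the rule of [2], made non-interactive by the list. The list is an entropically secure encryption in the sense of [6, 7], and [8] combines such secrecy with decoding from a nearby string. Hiding a secret among decoys is familiar from password protection [9]. The heavy-tailed marks in Sec. 3.3 are modeled on precision sampling [12].

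**Overview.** Sec. 2 gives the definitions and the main theorem. Sec. 3 proves the impossibility results and Sec. 4 analyzes the algorithm. Sec. 5 treats other classes of adversaries.

## 2 Notations and Definitions

The domain is $D=\{1,\dots,m\}$. An instance is a set $I\subseteq D$ of size $n$, and $U$ is the uniform distribution on instances. Two instances are *neighbors* if one is obtained from the other by replacing one tuple.

**Modeling the Algorithm.** An algorithm $A$ is a publicly known randomized map from instances to a finite set of views. Unlike [1], we do not require a view to be a subset of $D$.

**Modeling the Adversary.** An adversary is a prior distribution $\pi$ on instances, and has unlimited computing power. We write $\pi[t]$ for the prior probability that $t\in I$, and $\Pr[t\mid V]$ for the posterior probability.

### 2.1 Classification of Adversaries

**Definition 2.1.** An adversary is *$d$-bounded* if $\pi[t]\le d$ for every tuple $t$. He is *$B$-informed* if $\pi[I]\le2^B\,U[I]$ for every instance $I$.

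The first notion is from [1], except that we exclude tuples of prior probability 1, so that naming a tuple requires learning something. To see the meaning of the second, suppose that someone starts from $U$ and is told any $B$-bit function of $I$. Then he is $(B+s)$-informed, except with probability $2^{-s}$.

### 2.2 Privacy

**Definition 2.2.** The *breach probability* of $A$ against $\pi$ is
$$\mathrm{br}(A,\pi)=\mathbf E\,\max_t\Pr[t\mid V],\qquad I\sim\pi,\ V\sim A(I).$$

This is the best probability with which the adversary can name a tuple of $I$ from the view. Without the view, a $d$-bounded adversary succeeds with probability at most $d$.

### 2.3 Utility

A query is a set $Q\subseteq D$, and its answer is $Q(I)=|Q\cap I|$. We use the utility notion of [1], with its parameters made explicit.

**Definition 2.3.** An algorithm is *$(\rho,\epsilon)$-useful* if there is an estimator $EST$ such that, for every instance $I$ and every query $Q$,
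$$\Pr\big[\,|EST(Q,V)-Q(I)|>\rho\sqrt n\,\big]\le\epsilon .$$

### 2.4 The Boundary

We fix $\epsilon\in(0,1/2)$. The positive constants $c,C,n_0$, and those hidden in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\epsilon$. Throughout we assume
$$n\ge n_0,\qquad m\ge 2n,\qquad 1\le\rho\le n^{1/4}.$$
Let $\overline\Phi$ be the upper tail of the standard normal distribution, and put
$$p=\overline\Phi(2\rho)=\Theta\big(e^{-2\rho^2}/\rho\big),\qquad B^*=\log_2\frac1p=\frac{2\rho^2+\ln\rho}{\ln 2}+O(1).$$
Define $\gamma^*=\inf_A\sup_\pi\mathrm{br}(A,\pi)$. Here $A$ ranges over $(\rho,\epsilon)$-useful algorithms, and $\pi$ over $d$-bounded, $B$-informed adversaries.

**Theorem 2.4.** *Let $B\ge0$, $d\ge n/m$ and $x=2^{B-B^*}$.*

*(a) If $x\le1$, then $\gamma^*\le C\big(d+x\log_2(n/x)\big)$. If also $d\le x^2/n$, then $\gamma^*\le Cx$.*

*(b) If $d\ge8n/m$, then $\gamma^*\ge c\min\{x,\rho^{-2}\}$.*

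*(c) For every $\eta>0$ there is $c_\eta>0$, depending only on $\eta$ and $\epsilon$, such that $\gamma^*\ge c_\eta$ whenever $B\ge(1+\eta)B^*$ and $d\ge C\rho^2n/m$.*

In particular, if $B\le B^*-2\log_2\rho$ and $8n/m\le d\le x^2/n$, then
$$\gamma^*=\Theta\big(2^B\,\overline\Phi(2\rho)\big).$$
Parts (b) and (c) are Theorems 3.3 and 3.5. Part (a) is proved in Sec. 4.

## 3 Impossibility Results

Fix a $(\rho,\epsilon)$-useful algorithm $A$ and its estimator. Put
$$\Lambda=2^B,\qquad \delta=\frac{1-2\epsilon}{8},\qquad S=\frac4\delta .$$

### 3.1 Hints and Scores

We construct adversaries by giving the attacker a random *hint* $y$. Formally, $y$ is drawn independently of the instance and of the algorithm's coins, and a weight $w(I,y)$ says how strongly it points to $I$. The following lemma, proved in the appendix, turns hints into priors.

**Lemma 3.1.** *Let $y$ have finite range, and let $W,R\ge1$. Suppose that $w(I,y)\in[0,\Lambda]$ satisfies*

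1. *$\mathbf E_y\,w(I,y)\le W$ for every $I$;*
2. *$w(I,y)\le R\,w(I',y)$ for every $y$ and all neighbors $I,I'$.*

*Suppose also that a randomized rule $T=T(V,y)$, which outputs a tuple or nothing, satisfies $\mathbf E\big[w(I,y)\mathbf 1\{T\in I\}\big]\ge s$ for every $I$, where $V\sim A(I)$. Then some $B$-informed, $(2Rn/m)$-bounded adversary has breach probability at least $s/(1+W)$.*

Identify a query $Q$ with the vector $q\in\{-1,1\}^m$ that has $q_t=1$ exactly when $t\in Q$. We write $\mathbf E_0$ for expectations in which $q$ is uniform. For a view $V$ define
$$F_V(q)=\mathbf 1\{EST(Q,V)>n/2\}-\mathbf 1\{EST(D\setminus Q,V)>n/2\}.$$
Call $Q$ *heavy* for $I$ if $Q(I)>n/2+\rho\sqrt n$. In that case usefulness gives
$$\mathbf E_{V\sim A(I)}F_V(q)\ge1-2\epsilon=8\delta. \tag{1}$$

For fixed $V$, let $M_t=\mathbf E_0[F_V\mid q_1,\dots,q_t]$. Then $|M_t|\le1$ and $M_m=F_V$. Since $F_V$ is odd, $M_0=0$. We can write
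$$M_t-M_{t-1}=h_tq_t,$$
where $|h_t|\le1$ and $h_t$ depends only on $V,q_1,\dots,q_{t-1}$. The *score* of tuple $t$ is
$$g_t=\begin{cases}|h_t|&\text{if }\sum_{i<t}h_i^2<3/\delta,\\0&\text{otherwise.}\end{cases}$$
The attacker can compute the scores from $V$ and $q$, and they always satisfy
$$\sum_tg_t^2\le3/\delta+1\le S. \tag{2}$$

The next lemma says that when $q$ is biased towards heavy queries, the biased coordinates receive a noticeable total score.

**Lemma 3.2.** *Fix $I$. Let $P$ be a distribution on queries under which $Q$ is heavy for $I$ with probability at least $1-2\delta$, and let $b_t=\mathbf E_P[q_t\mid q_1,\dots,q_{t-1}]$. If $q\sim P$ and $V\sim A(I)$ are independent, then*
$$\Pr\Big[\sum_tg_t|b_t|>\delta\Big]\ge\delta .$$

**Proof:** Call this event $\mathcal E$. By (1) and $|F_V|\le1$, we have $\mathbf E F_V(q)\ge8\delta-4\delta=4\delta$.

Let $\tilde h_t=h_t$ if both $\sum_{i<t}h_i^2<3/\delta$ and $\sum_{i\le t}g_i|b_i|\le\delta$, and let $\tilde h_t=0$ otherwise. Both conditions are determined by $V,q_1,\dots,q_{t-1}$, and once one fails it fails at all later times. Hence $\tilde M_t=\sum_{i\le t}\tilde h_iq_i$ is a stopped copy of $M_t$. In particular $|\tilde M_t|\le1$. Moreover $\sum_t|\tilde h_tb_t|\le\delta$. It follows that $\mathbf E\tilde M_m=\mathbf E\sum_t\tilde h_tb_t\le\delta$, and that
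$$1\ge\mathbf E\tilde M_m^2=\mathbf E\sum_t\big(\tilde h_t^2+2\tilde M_{t-1}\tilde h_tb_t\big)\ge\mathbf E\sum_t\tilde h_t^2-2\delta .$$
Thus $\mathbf E\sum_t\tilde h_t^2\le3/2$.

Outside $\mathcal E$, we can have $\tilde M_m\ne F_V(q)$ only if $\sum_t\tilde h_t^2\ge3/\delta$. By Markov's inequality this has probability at most $\delta/2$. Therefore
$$4\delta\le\mathbf EF_V(q)\le\delta+2\big(\Pr[\mathcal E]+\delta/2\big),$$
which gives $\Pr[\mathcal E]\ge\delta$. ∎

### 3.2 Attacks Below the Boundary

**Theorem 3.3.** *For every $B\ge0$ there is a $B$-informed, $(8n/m)$-bounded adversary $\pi$ with $\mathrm{br}(A,\pi)\ge c\min\{2^Bp,\rho^{-2}\}$.*

Let $k=\lfloor n/2+\rho\sqrt n\rfloor+1$, and let $p_0=\Pr[\mathrm{Bin}(n,1/2)\ge k]$ be the probability that a uniform query is heavy. The appendix verifies that
$$p_0\ge cp,\qquad\text{and hence}\qquad\ln(1/p_0)=O(\rho^2). \tag{3}$$
For a fixed $I$, let $P$ be the uniform distribution on heavy queries. Its density is $f=\mathbf 1\{Q(I)\ge k\}/p_0$. Put $f_t=\mathbf E_0[f\mid q_1,\dots,q_t]$.

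A sample from $P$ carries $\log_2(1/p_0)$ bits about $I$, which may be more than the attacker is allowed. Roughly, we let the hint follow $P$ until $f_t$ reaches $\Lambda$, and make it uniform afterwards. The next lemma, proved in the appendix, gives a smoothed version of this hint.

**Lemma 3.4.** *There is a weight $w(I,q)\in(0,\Lambda]$ that satisfies conditions 1 and 2 of Lemma 3.1 for uniform $q$, with $W=12$ and $R=4$, and such that*
$$w_t:=\mathbf E_0[w\mid q_1,\dots,q_t]\ \ge\ \tfrac12\min\{f_t,\Lambda\}\qquad(0\le t\le m).$$

**Proof of Theorem 3.3:** The hint is $y=q$. The rule $T$ outputs tuple $t$ with probability $g_t^2/S$, which is possible by (2). Fix $I$. In what follows $\mathbf E_0$ also averages over an independent $V\sim A(I)$. Since $g_t$ depends only on $V,q_1,\dots,q_{t-1}$,
$$\mathbf E_0\big[w\,\mathbf 1\{T\in I\}\big]=\frac GS,\qquad\text{where}\quad G=\mathbf E_0\sum_{t\in I}w_{t-1}g_t^2 .$$

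Let $b_t$ be the biases of $P$, with $b_t=0$ where $f_{t-1}=0$. Then $f_t=f_{t-1}(1+b_tq_t)$, and $b_t=0$ for $t\notin I$. We need two estimates:
$$\mathbf E_0\sum_tf_{t-1}b_t^2\le2\ln\frac1{p_0},\qquad\qquad \mathbf E_0\sum_tf_{t-1}^2b_t^2\le\frac1{p_0}. \tag{4}$$
For the first, the relative entropy of $P$ from the uniform distribution is $\ln(1/p_0)$. By the chain rule and Pinsker's inequality it is at least $\mathbf E_P\sum_tb_t^2/2$. For the second, the increments $f_{t-1}b_tq_t$ are orthogonal, so the left side equals $\mathbf E_0f^2-1$.

Lemma 3.2 gives
$$\delta^2\le\mathbf E_P\sum_tg_t|b_t|=\mathbf E_0\sum_{t\in I}f_{t-1}|b_t|\,g_t .$$
By Lemma 3.4, $f_{t-1}^2/w_{t-1}\le2f_{t-1}+2f_{t-1}^2/\Lambda$. The Cauchy–Schwarz inequality and (4) now yield
$$\delta^4\le G\cdot\mathbf E_0\sum_t\frac{f_{t-1}^2b_t^2}{w_{t-1}}\le G\Big(4\ln\frac1{p_0}+\frac2{\Lambda p_0}\Big).$$
By (3), $G\ge c\min\{\Lambda p,\rho^{-2}\}$. This holds for every $I$, so Lemma 3.1 gives the theorem. ∎

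### 3.3 Attacks Above the Boundary

The guarantee of Theorem 3.3 stops growing at order $\rho^{-2}$. A further $\eta B^*$ bits raise it to a constant.

**Theorem 3.5.** *Let $\eta>0$ and $B\ge(1+\eta)B^*$. There is a $B$-informed, $O(\rho^2n/m)$-bounded adversary $\pi$ with $\mathrm{br}(A,\pi)\ge c_\eta$.*

The scores have a small $\ell_2$ norm on the whole domain and a large $\ell_1$ norm on $I$. We use the extra bits for random marks that turn this difference into a single suspect.

**Proof:** We may assume that $\rho$ exceeds a constant $\rho_0(\epsilon,\eta)$, since otherwise Theorem 3.3 gives breach probability at least $c\rho_0^{-2}$. Put
$$\theta=\frac{2(\rho+\delta^{-1/2})}{\sqrt n},\qquad \kappa=\min\Big\{\frac\eta4,\frac1{2S}\Big\},\qquad \xi=\kappa\theta^2,\qquad K=\Big\lceil\frac{4n\theta^2}{\delta}\Big\rceil .$$
Then $K=O(\rho^2)$, and $\theta\le1/2$ because $n\ge n_0$.

*The hint.* The hint $y$ consists of independent signs $q_t\in\{-1,1\}$ and marks $z_t\in\{0,\dots,K\}$, one of each for every tuple. In the base distribution, $q_t$ is uniform and
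$$\Pr[z_t\ge j]=\xi/j^2\qquad(1\le j\le K).$$
For an instance $I$, let $P_I$ be the product distribution that agrees with this one outside $I$, and for $t\in I$ has
$$\mathbf E\,q_t=\theta,\qquad\Pr[z_t\ge j]=\xi/j\qquad(1\le j\le K).$$
Its density with respect to the base distribution is $\ell=\prod_{t\in I}(1+\theta q_t)\,r(z_t)$. Here $r(0)=1$, $r(K)=K$, and $r(j)=j(j+1)/(2j+1)$ for $1\le j<K$. Each factor $(1+\theta q_t)r(z_t)$ lies in $[1/3,3K/2]$. So the weight $w=\min\{\Lambda,\ell\}$ satisfies conditions 1 and 2 of Lemma 3.1 with $W=1$ and $R=5K$. For every rule $T$,
$$\mathbf E\big[w\,\mathbf 1\{T\in I\}\big]\ \ge\ P_I[T\in I]-P_I[\ell>\Lambda]. \tag{5}$$

*The hint is rarely too informative.* Since $r(j)\le\max\{1,j\}$, we have
$$\ln\ell\le Y:=\sum_{t\in I}\big(\ln(1+\theta q_t)+\ln\max\{1,z_t\}\big).$$
Under $P_I$, the variable $\ln(1+\theta q_t)$ has mean at most $\theta^2/2+\theta^4$ and second moment at most $4\theta^2$. The variable $\ln\max\{1,z_t\}$ has mean $\sum_{j=2}^K\frac\xi j\ln\frac j{j-1}\le\xi$ and, in the same way, second moment $O(\xi)$. Since $n\theta^2=4\rho^2+O(\rho)$ and $n\theta^4=O(1)$,
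$$\mathbf EY\le(2+\eta)\rho^2+O(\rho),\qquad\mathbf{Var}\,Y=O(\rho^2).$$
On the other hand $p\le e^{-2\rho^2}$, so $\ln\Lambda\ge(2+2\eta)\rho^2$. For large $\rho_0$, Chebyshev's inequality gives
$$P_I[\ell>\Lambda]=O\big(1/(\eta\rho)^2\big). \tag{6}$$

*The rule.* Compute the scores from $V$ and $q$. Call $t$ *flagged* if $g_tz_t\ge\theta$. The rule $T$ outputs the first flagged tuple, if there is one.

Under $P_I$, the answer $Q(I)$ has mean $n/2+(\rho+\delta^{-1/2})\sqrt n$ and variance at most $n/4$. So $Q$ is heavy with probability at least $1-\delta/4$. The biases are $b_t=\theta$ on $I$ and $0$ elsewhere. By Lemma 3.2, with probability at least $\delta$,
$$\sum_{t\in I}g_t>\delta/\theta. \tag{7}$$
Fix $V$ and $q$ satisfying (7). The marks are independent of these and of each other.

A tuple $t\notin I$ is flagged with probability at most $\xi g_t^2/\theta^2=\kappa g_t^2$. By (2), with probability at least $1-\kappa S\ge1/2$ no such tuple is flagged.

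Now let $H=2S/\delta$ and $I_0=\{t\in I:\theta/K\le g_t\le H\theta\}$. The scores below $\theta/K$ contribute at most $n\theta/K\le\delta/(4\theta)$ to the sum in (7). By (2), the scores above $H\theta$ contribute at most $S/(H\theta)=\delta/(2\theta)$. Hence $\sum_{t\in I_0}g_t\ge\delta/(4\theta)$.

For $t\in I_0$, the integer $j=\lceil\theta/g_t\rceil$ is at most $K$, and also at most $(1+H)\theta/g_t$. So $t$ is flagged with probability $\xi/j\ge\kappa\theta g_t/(1+H)$. These probabilities add up to at least
$$\beta:=\frac{\kappa\delta}{4(1+H)},$$
and some tuple of $I$ is flagged with probability at least $1-e^{-\beta}$. Altogether,
$$P_I[T\in I]\ge\tfrac\delta2\,(1-e^{-\beta}).$$
This bound depends only on $\epsilon$ and $\eta$. Choose $\rho_0$ so that (6) is at most half of it. Then (5) and Lemma 3.1 give the theorem. ∎

## 4 Algorithm

The *decoy algorithm* has one parameter, $L$. On input $I$ it proceeds as follows:

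- Choose a position $j\in\{1,\dots,L\}$ uniformly, and set $J_j=I$.
- For every $i\ne j$, draw a decoy $J_i\sim U$ independently.
- Publish $V=(J_1,\dots,J_L)$.

### 4.1 Privacy Analysis

The first part of the next theorem says that the view barely changes the adversary's belief in any fixed statement about the database, in either direction. The second part lets him choose his target after seeing the view.

**Theorem 4.1.** *Let $\pi$ be $B$-informed and let $a\ge2^B/L$.*

*(i) For every set $\mathcal S$ of instances, $\ \mathbf E\,\big|\Pr[\mathcal S\mid V]-\pi[\mathcal S]\big|\le\sqrt a/2$.*

*(ii) If $\pi$ is also $d$-bounded, then for every $u>0$, $\ \mathrm{br}(A,\pi)\le a+u+n\,(ed/u)^{u/a}$.*

**Proof:** Let $\omega(J)=\pi[J]/U[J]\le2^B$. The probability that the position is $j$ and the view is $V=(J_1,\dots,J_L)$ equals $U^L[V]\,\omega(J_j)/L$. So for every function $\phi$ on instances,
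$$\Pr[V]\cdot\mathbf E[\phi(I)\mid V]=U^L[V]\cdot\frac1L\sum_{j}\omega(J_j)\phi(J_j). \tag{8}$$
In the rest of the proof $J_1,\dots,J_L$ are independent and uniform.

(i) Take $\phi=\mathbf 1_{\mathcal S}-\pi[\mathcal S]$. By (8), the quantity to be bounded is $\mathbf E\big|\frac1L\sum_j\omega(J_j)\phi(J_j)\big|$. The average inside has mean zero and variance
$$\tfrac1L\,\mathbf E_U[\omega^2\phi^2]\le a\,\mathbf E_\pi[\phi^2]\le a/4 .$$

(ii) Let $X_t=\sum_jX_{tj}$, where $X_{tj}=\omega(J_j)\mathbf 1\{t\in J_j\}/L\in[0,a]$. Then $\mathbf EX_t=\pi[t]\le d$. By (8),
$$\mathrm{br}(A,\pi)=\mathbf E\max_tX_t\le a+u+\sum_{t,j}\mathbf E\big[X_{tj}\,\mathbf 1\{X_t>a+u\}\big].$$
If $X_t>a+u$ then $X_t-X_{tj}>u$. The latter event is independent of $X_{tj}$, and by the Chernoff bound it has probability at most $(ed/u)^{u/a}$. Finally, $\sum_{t,j}\mathbf EX_{tj}=\sum_t\pi[t]=n$. ∎

### 4.2 Utility Analysis

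Let $\mu_Q=n|Q|/m$. The estimator is:

- If some $J_i$ has $|Q(J_i)-\mu_Q|>\rho\sqrt n$, return $Q(J_i)$ for the first such $i$.
- Otherwise return $\mu_Q$.

We use an inequality of Pinelis [13, Corollary 2.2]. Let $Z_0=0,Z_1,\dots,Z_n$ be a martingale in which each increment lies in an interval of length at most 1 that is determined by the past. Then $\Pr[Z_n\ge u]\le5.7\,\overline\Phi(2u/\sqrt n)$ for all $u$.

**Theorem 4.2.** *The decoy algorithm is $(\rho,\epsilon)$-useful if $12p(L-1)\le\epsilon$.*

**Proof:** Suppose that every decoy has an answer within $\rho\sqrt n$ of $\mu_Q$. If $Q(I)$ is outside this range, the estimator returns it exactly. If it is inside, the estimator returns $\mu_Q$, with error at most $\rho\sqrt n$. So it suffices to show that a given decoy $J$ falls outside the range with probability at most $12p$.

Draw the tuples of $J$ one at a time, and let $Z_i$ be the conditional expectation of $Q(J)-\mu_Q$ after $i$ draws. Given the past, $Z_i$ has at most two possible values, and they differ by $(m-n)/(m-i)\le1$. Applying Pinelis's inequality to $Z$ and $-Z$ bounds the probability by $11.4\,p$. ∎

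### 4.3 Discussion

**Choice of parameters.** Take $L=\lceil\epsilon/(12p)\rceil$, which does not depend on $B$ or $d$. The algorithm is useful by Theorem 4.2, and Theorem 4.1 applies with $a=12x/\epsilon$. Let $x\le1$.

- With $u=2ed+a\log_2(n/x)$, the last term in Theorem 4.1(ii) is at most $x$.
- With $u=a$, the bound is $2a+e\,nd/a$, which is $O(x)$ when $d\le x^2/n$.

This proves Theorem 2.4(a).

**The View Size.** The list is long, but the hashing cipher of [7] compresses it to about twice the length of the database. Take a field $\mathbb F$ of prime order between $\binom mn$ and $2\binom mn$, and identify the instances with some of its elements. Note that $L=e^{O(\sqrt n)}\le|\mathbb F|$. Choose $j\in\{1,\dots,L\}$ and $v\in\mathbb F$ uniformly, and publish the pair $(v_0,v)$, where $v_0=I-jv$. The list is $J_i=v_0+iv$, and the estimator ignores entries that are not instances.

Each decoy $I+(i-j)v$ is uniform in $\mathbb F$, so Theorem 4.2 still holds. Identity (8) holds with $\omega=|\mathbb F|\,\pi\le2^{B+1}$ and with the uniform distribution on pairs in place of $U^L$. Under that distribution the $J_i$ are pairwise independent. Hence Theorem 4.1(i) holds for $a\ge2^{B+1}/L$. In the proof of (ii), take $u=a$ and use $\mathbf 1\{X_t>2a\}\le(X_t-X_{tj})/a$. Pairwise independence then gives breach probability at most $2a+nd/a$, which is again $O(x)$ when $d\le x^2/n$.

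**What the boundary means in practice.** The census experiment of [1] has $n=30{,}162$ and $m=648{,}023{,}040$. An error of $500$ corresponds to $\rho\approx2.9$ and $B^*\approx28$. Knowing one tuple of that database is worth $\log_2(m/n)\approx14$ bits, so the boundary is very low. This is visible in the decoy algorithm, where any user whose query has a surprising answer identifies the real database. We therefore do not propose it as a replacement for algorithms that resist well-informed attackers. Its role is to show that the attacks of Sec. 3 cannot be improved.

## 5 Other Classes of Adversaries

### 5.1 Guarantees for Every View

The privacy definition of [1] bounds the posterior on every view, while the breach probability is an average over views. Our impossibility results imply the corresponding worst-case ones, since some view is at least as bad as the average. A matching worst-case guarantee holds if the prior is also bounded from below. Call $\pi$ *$B$-flat* if $\pi[I]\le2^B\pi[I']$ for all instances $I,I'$.

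**Corollary 5.1.** *Let $m\ge n^2/p^2$ and $1\le B\le B^*-2\log_2\rho$. The least $\gamma$ such that some $(\rho,\epsilon)$-useful algorithm ensures $\Pr[t\mid V]\le\gamma$ for all tuples, all views and all $B$-flat adversaries is $\Theta(2^Bp)$.*

**Proof:** Take $L=\lceil\epsilon/(24p)\rceil\le1/p$, and redraw the decoys until the $L$ sets are pairwise disjoint. One attempt succeeds with a probability that does not depend on $I$ and is at least $1-\binom L2n^2/m\ge1/2$. So the estimator's failure probability at most doubles, and remains at most $\epsilon$. The posterior probability of $J_j$ is $\pi[J_j]/\sum_i\pi[J_i]\le2^B/L$, and each tuple lies in at most one $J_j$.

Conversely, take $\pi$ from Theorem 3.3 with $B-1$ in place of $B$. The prior $(\pi+U)/2$ is $B$-flat, and its breach probability is at least half that of $\pi$. ∎

### 5.2 Public Knowledge

The baseline $U$ need not be uniform. Suppose that $D$ is split into $n$ disjoint sets, one for each person, and that $U$ chooses one tuple from each set independently, according to any public probabilities. Instances are now the sets in the support of $U$, and $B$ counts the bits known beyond this public model.

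Theorem 2.4 remains true with $\max_tU[t]$ in place of $n/m$. In Sec. 4, draw the decoys from $U$ and let $\mu_Q=\mathbf E_UQ(J)$. Then $Q(J)$ is a sum of $n$ independent indicators, so Pinelis's inequality still applies. The attacks of Sec. 3 succeed on every instance, and uniformity is used only to bound $\pi[t]$ in Lemma 3.1. There, resampling one person's tuple changes the density $\pi/U$ by a factor of at most $R$, so $\pi[t]\le R\,U[t]$.

### 5.3 Knowledge Measured by Shannon Entropy

Following [10, 11], one may ask only that the Shannon entropy of $\pi$ be at least $\log_2\binom mn-B$. Such an adversary can be very well informed with small probability. The optimal breach probability then grows linearly in $B$.

**Corollary 5.2.** *Let $1\le B\le B^*$ and $C\rho^2n/m\le d\le1/(n(B^*)^2)$. Against $d$-bounded adversaries of entropy at least $\log_2\binom mn-B$, the optimal breach probability of a $(\rho,\epsilon)$-useful algorithm is $\Theta(B/B^*)$.*

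**Proof:** For the lower bound, take a $2B^*$-informed $\pi$ from Theorem 3.5, and let $\lambda=B/(2B^*)$. By concavity of entropy, $\lambda\pi+(1-\lambda)U$ is in the class. Its breach probability is at least $\lambda\,\mathrm{br}(A,\pi)$.

For the upper bound, use the decoy algorithm with $L$ as in Sec. 4.3, and write $\omega=\pi/U$. The assumption says that $\mathbf E_\pi\log_2\omega\le B$. Since $\omega\log_2\omega\ge-1$, the positive part of $\log_2\omega$ has mean at most $B+1$ under $\pi$. Hence
$$\pi\big[\omega>2^{B^*/2}\big]\le2(B+1)/B^* .$$
Split each $X_t$ in the proof of Theorem 4.1(ii) according to whether $\omega(J_j)>2^{B^*/2}$. The terms with large $\omega$ contribute at most this probability to $\mathbf E\max_tX_t$. To the other terms that proof applies with $u=a=24/(\epsilon B^*)\ge2^{B^*/2}/L$, and they contribute at most $2a+e\,nd/a=O(1/B^*)$. ∎

## 6 Conclusions

A view that answers counting queries to within $\rho\sqrt n$ can withstand about $2\rho^2/\ln2$ bits of background knowledge, however large the database is. Below this boundary, and for small tuple priors, a list of decoys achieves the optimal breach probability up to a constant factor.

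Two questions remain open. For $B$ between $B^*-2\log_2\rho$ and $(1+o(1))B^*$, our bounds differ by a factor of up to $O(\rho^2)$, and we do not know whether $B^*+O(1)$ bits already give a constant breach probability. Also, our estimator examines all $L$ entries of the list. It would be interesting to reach the same boundary with an estimator whose running time is polynomial in $\rho$.

## A Proofs for the Impossibility Results

### A.1 From Hints to Priors

**Proof of Lemma 3.1:** Fix $y$, and let $\mu_y=\mathbf E_{I\sim U}\,w(I,y)$. Define a prior $\pi_y$ by its density with respect to $U$:

- If $\mu_y\ge1$, the density is $w/\mu_y$.
- If $\mu_y<1$, it is $(1-\lambda)w+\lambda\Lambda$, where $\lambda=(1-\mu_y)/(\Lambda-\mu_y)\in(0,1]$.

In both cases the density has mean 1, lies between $w/(1+\mu_y)$ and $\Lambda$, and changes by a factor of at most $R$ between neighbors. In particular $\pi_y$ is $B$-informed. For every tuple $t$,
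$$(m-n)\,\pi_y[t]=\sum_{I\ni t}\sum_{t'\notin I}\pi_y[I]\le R\sum_{I\ni t}\sum_{t'\notin I}\pi_y\big[(I\setminus\{t\})\cup\{t'\}\big]\le Rn,$$
because each instance occurs at most $n$ times in the last sum. As $m\ge2n$, the prior $\pi_y$ is $(2Rn/m)$-bounded.

For fixed $y$, the rule $T$ is one way of naming a tuple from the view. Averaging the hypothesis over $I\sim U$ therefore gives
$$s\le\mathbf E_y\big[(1+\mu_y)\,\mathrm{br}(A,\pi_y)\big]\le(1+W)\max_y\mathrm{br}(A,\pi_y).\qquad∎$$

### A.2 The Binomial Tail

**Proof of (3):** By Stirling's formula, if $n/2+u$ is an integer and $|u|\le n/4$, then
$$\Pr[\mathrm{Bin}(n,1/2)=n/2+u]\ge c\,n^{-1/2}\exp\big(-2u^2/n-O(u^4/n^3)\big).$$
At least $\lfloor\sqrt n/\rho\rfloor$ such values of $u$ satisfy $\rho\sqrt n<u\le(\rho+1/\rho)\sqrt n$. For these, $2u^2/n\le2\rho^2+6$ and $u^4/n^3\le16\rho^4/n\le16$. Summing gives $p_0\ge c\,e^{-2\rho^2}/\rho$, which is at least a constant times $p$. ∎

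### A.3 The Truncated Hint

**Proof of Lemma 3.4:** Define
$$\bar f=\frac{\min\{1,2^{Q(I)-k}\}}{p_0}\ \ge f,\qquad f^*=\max_{0\le t\le m}\mathbf E_0[\bar f\mid q_1,\dots,q_t],\qquad w=\min\Big\{\Lambda,\ \bar f+\frac{(f^*)^2}{\Lambda}\Big\}.$$

*Condition 2.* Replacing $I$ by a neighbor changes $Q(I)$ by at most 1, for every $Q$. So $\bar f$, its conditional expectations and $f^*$ change by a factor of at most 2, and $w$ changes by a factor of at most 4.

*Condition 1.* For $n\ge n_0$ we have $k\le3n/5$. For $1\le i\le k$, the ratio of the binomial probabilities at $i-1$ and at $i$ is $i/(n-i+1)\le3/2$. So a uniform query has $Q(I)=k-j$ with probability at most $(3/2)^jp_0$, and
$$\mathbf E_0\bar f\le1+\sum_{j\ge1}(3/4)^j=4 .$$
By Doob's maximal inequality, $\Pr[f^*\ge u]\le4/u$. Hence
$$\mathbf E_0\min\{\Lambda,f^*\}^2=\int_0^\Lambda2u\Pr[f^*\ge u]\,du\le8\Lambda .$$
Since $w\le\bar f+\min\{\Lambda,f^*\}^2/\Lambda$, we get $\mathbf E_0w\le12$.

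*The lower bound on $w_t$.* Let $\tau$ be the first $t\ge0$ with $f_t\ge\Lambda$, and let $\tau=m$ if there is none. In the first case $f^*\ge\Lambda$, so $w=\Lambda$. Also $f_\tau\le2\Lambda$, because $f_0=1\le\Lambda$ and $f_t\le2f_{t-1}$. In the second case $f_\tau=f\le\min\{\Lambda,\bar f\}\le w$. So $w\ge f_\tau/2$ always. By optional stopping,
$$w_t\ge\tfrac12f_{\min\{t,\tau\}}\ge\tfrac12\min\{f_t,\Lambda\}.\qquad∎$$
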